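# A Short Proof of the Error Bound for H¹ Wavelet Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Chan, Zhou and Zhou that the coefficient error in H¹ wavelet interpolation is at most quadratic in the width of the interpolation intervals. The proof reflects a known point across a missing one and never differentiates the wavelet transform. It requires only that the signal and the wavelet belong to H¹.

## 1 Introduction

In this paper, we give an elementary proof of the error bound for the H¹ wavelet interpolation model.

When some wavelet coefficients of a signal $z$ are lost, one may replace $z$ by a function of least energy that has the surviving coefficients. Common energies are the total variation [4] and the squared H¹ semi-norm. The constraints act in the wavelet domain while the energy acts in physical space, so an error estimate has to connect the two.

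For inpainting in the pixel domain, Chan and Kang [3] bounded the error in terms of the local width of the missing region. Chan, Zhou and Zhou obtained the counterpart in the wavelet domain. Let $\beta$ and $\alpha$ be the true and the recovered coefficients, let $\epsilon$ be the largest width of an interpolation interval, and let $\|\cdot\|$ be the $L^2$ norm. For a wavelet $\psi\in C^2\cap L^2$ with $\psi''\in L^2$, their main result [5, Theorem 3.2] is

$$|\alpha(a_j,b_k)-\beta(a_j,b_k)|\le 2a_j^{-1}\epsilon^2\,\|z'\|\,\|\psi'\|. \tag{1.1}$$

Error estimates have since been found for other restoration models, for example in [2] and [7], but the proof in [5] is the only proof of (1.1) that we know. It shows that the continuous wavelet transform of the error is twice differentiable in the translation variable, transfers the derivatives to the space variable, integrates by parts, and combines two Taylor expansions. Quoting the remainder formula for linear interpolation shortens the last step and improves the constant, but leaves the other three steps in place.

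Our proof uses none of these four steps. We expand a single inner product, apply the Cauchy–Schwarz inequality, and find that the largest error $M$ satisfies $2M\le M+K$, where $K$ is the desired bound. This gives (1.1) with $1/2$ in place of $2$ for all $\psi,z\in H^1$, with no orthogonality assumption.

The ingredients are classical. Reflecting an endpoint is the device behind the second order Whitney inequality, due to Burkill [1] and Whitney [8]. Sharing a second difference between the two factors of an inner product is familiar from the method of difference quotients [6, §6.3]. Our contribution is the observation that together they give (1.1) directly. No result of the cited works is assumed below.

Section 2 describes the model. Section 3 proves the bound, and then a stronger one for orthonormal wavelets. Section 4 shows that the quadratic order cannot be lowered uniformly over all wavelets in H¹.

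## 2 The variational interpolation model

In this section, we recall the setting of [5]. All functions are real, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mathbb R)$. We assume that the wavelet $\psi$ and the signal $z$ belong to $H^1(\mathbb R)$. This covers every case of (1.1): the conditions $\psi,\psi''\in L^2$ imply $\psi'\in L^2$, and there is nothing to prove if $\|z'\|$ is infinite.

For $a>0$ and $b\in\mathbb R$, put

$$\psi_{a,b}(x)=a^{-1/2}\,\psi\Big(\frac{x-b}{a}\Big),\qquad \beta(a,b)=\langle z,\psi_{a,b}\rangle .$$

Note that $\|\psi_{a,b}'\|=a^{-1}\|\psi'\|$. The sample points are $(a_j,b_k)=(2^j,2^jk)$ with $j,k\in\mathbb Z$, and each is either known or missing. The H¹ model is

$$\min_{v\in H^1}\|v'\|^2\quad\text{subject to}\quad \langle v,\psi_{a_j,b_k}\rangle=\beta(a_j,b_k)\ \text{ at all known points.} \tag{2.2}$$

Let $u$ be a minimizer, let $\alpha(a,b)=\langle u,\psi_{a,b}\rangle$, and let $w=u-z$. Since $z$ satisfies the constraints, $\|u'\|\le\|z'\|$, and so

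$$\|w'\|\le 2\|z'\|. \tag{2.3}$$

This is our only use of minimality. The competitors in (2.2) may therefore be restricted to any class containing $z$, such as the compactly supported functions considered in [5].

As in [5], the missing points on each scale $a=a_j$ are grouped into *interpolation intervals* $(p,q)$ whose endpoint values are known:

$$\alpha(a,p)=\beta(a,p),\qquad \alpha(a,q)=\beta(a,q). \tag{2.4}$$

We write $\epsilon$ for the supremum of the widths $q-p$. (The displayed definition in [5] has an infimum over the scales, but the text and the proof there use the largest width. We bound the error on each interval by its own width.)

Finally, let $T_hf(x)=f(x-h)$. Translations preserve inner products, and $T_h\psi_{a,b}=\psi_{a,b+h}$. For $f\in H^1$ we have $f-T_hf=\int_0^hT_tf'\,dt$, and hence

$$\|f-T_hf\|\le |h|\,\|f'\|. \tag{2.5}$$

## 3 Recovery bounds

**Theorem 3.1** *Let $\psi,z\in H^1(\mathbb R)$, let $u$ be a minimizer of (2.2), and let $(p,q)$ be an interpolation interval on the scale $a$. Then for every $b\in[p,q]$,*

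$$|\alpha(a,b)-\beta(a,b)|\le \frac{(q-p)^2}{2a}\,\|z'\|\,\|\psi'\|. \tag{3.6}$$

**Proof** Let $g(b)=\alpha(a,b)-\beta(a,b)=\langle w,\psi_{a,b}\rangle$ and $M=\sup_{[p,q]}|g|$. Then $M\le\|w\|\|\psi\|<\infty$.

Given $b\in[p,q]$, write the nearer endpoint as $b-h$. Then $|h|\le(q-p)/2$, and $g(b-h)=0$ by (2.4). The reflected point $b+h$ lies in $[p,q]$, so $|g(b+h)|\le M$. Expanding the inner product into its four terms gives

$$\langle w-T_hw,\ \psi_{a,b}-T_h\psi_{a,b}\rangle=2g(b)-g(b-h)-g(b+h).$$

By the Cauchy–Schwarz inequality, (2.5) and (2.3),

$$2|g(b)|\le M+h^2\,\|w'\|\,\|\psi_{a,b}'\|\le M+\frac{(q-p)^2}{2a}\,\|z'\|\,\|\psi'\|.$$

Taking the supremum over $b$ and subtracting $M$ gives (3.6). ∎

The error vanishes at the known points and $q-p\le\epsilon$, so (1.1) follows, with the constant $1/2$.

We remark that the argument also works in $\mathbb R^d$, where $\psi_{a,b}(x)=a^{-d/2}\psi((x-b)/a)$ and the sample points on the scale $a$ form the lattice $a\mathbb Z^d$. Suppose that $\psi,z\in H^1(\mathbb R^d)$ and that every point of this lattice is within distance $r$ of a known one. Let $M$ be the supremum of $|g|$ over the lattice, and let $b-h$ be a known point nearest to the lattice point $b$. Then $b+h$ is again a lattice point, and (2.5) holds with $\nabla f$ in place of $f'$. The same two displays give

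$$M\le 2a^{-1}r^2\,\|\nabla z\|\,\|\nabla\psi\|.$$

This is a precise form of the multi-dimensional extension mentioned without proof in [5], and it needs no further condition on the shape of the missing regions.

The next theorem is not needed for the proof above. It shows that for orthonormal wavelets one known point suffices, and that the square of the width can be replaced by a square root.

**Theorem 3.2** *Let $\psi,z\in H^1(\mathbb R)$, suppose that the integer translates of $\psi$ are orthonormal, and let $u$ be a minimizer of (2.2). If $(a,b)$ is a sample point and $(a,p)$ is a known sample point, then*

$$|\alpha(a,b)-\beta(a,b)|\le 2\sqrt{a\,|b-p|}\;\|z'\|. \tag{3.7}$$

**Proof** Let $g$ be as before, $c=\min(b,p)$ and $n=|b-p|/a$. We have $g(p)=0$ and $g(t)-g(t-a)=\langle w-T_aw,\psi_{a,t}\rangle$. Summing over $t=c+a,\dots,c+na$ gives

$$|g(b)|=\Big|\Big\langle w-T_aw,\ \sum_{i=1}^n\psi_{a,c+ia}\Big\rangle\Big|\le a\,\|w'\|\,\sqrt n,$$

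by (2.5) and orthonormality. Now apply (2.3). ∎

To compare (3.7) with (1.1), let $b$ be a missing point of an interval whose endpoint $p$ is a known sample point. Then $a\le|b-p|\le\epsilon$, so $\sqrt{a|b-p|}\le\epsilon^2/a$. Also $\|\psi'\|\ge\|\psi-T_1\psi\|=\sqrt2$. Thus (3.7) is the stronger bound in this case.

## 4 An Example

In this section, we show that the constant $1/2$ in Theorem 3.1 cannot be replaced by a number below $1/\pi^2$, even for very wide intervals.

Fix an even integer $\epsilon\ge2$ and put $\omega=\pi/\epsilon$. Choose a real Schwartz function $\varphi$ with $\|\varphi\|=1$ whose Fourier transform $\int\varphi(x)e^{-i\xi x}dx$ is supported in $|\xi|<\omega/3$. Let

$$\psi(x)=\varphi(x)\cos\omega x,\qquad z(x)=\varphi(x)\sin\omega x .$$

Both functions have their frequencies in the band $2\omega/3<|\xi|<4\omega/3$. In particular, $\psi$ is an admissible wavelet. The band is disjoint from its other dyadic dilates, so $\beta(2^j,b)=0$ for $j\ne0$.

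A product of two translates of $\varphi$ or $\varphi'$ has its frequencies in $|\xi|<2\omega/3$, so its integrals against $\cos2\omega x$ and $\sin2\omega x$ vanish. The product formulas for sine and cosine then give

$$\beta(1,b)=\tfrac12\langle\varphi,T_b\varphi\rangle\sin\omega b,\qquad \|z'\|^2=\|\psi'\|^2=\tfrac12\big(\omega^2+\|\varphi'\|^2\big).$$

Let the missing points be $(1,k)$ with $k$ not divisible by $\epsilon$. The interpolation intervals have width $\epsilon$. Every known coefficient is zero, so the minimizer is $u=0$. At the missing point $b=\epsilon/2$,

$$\frac{|\alpha(1,b)-\beta(1,b)|}{\|z'\|\,\|\psi'\|}=\frac{|\langle\varphi,T_{\epsilon/2}\varphi\rangle|}{\omega^2+\|\varphi'\|^2}.$$

Now replace $\varphi(x)$ by $\delta^{1/2}\varphi(\delta x)$ and let $\delta\to0^+$. Then $\|\varphi'\|\to0$, and the numerator on the right tends to $1$ by (2.5). The ratio therefore tends to $\epsilon^2/\pi^2$, as claimed. The wavelet here depends on $\epsilon$, so the example concerns bounds that are uniform in $\psi$.

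**Conclusion and future work:** For a signal and a wavelet in H¹, the quadratic error bound follows from one reflection and the Cauchy–Schwarz inequality. Its order is sharp over this class of wavelets, while orthonormal translates give a square root bound. The best constant in (3.6) lies between $1/\pi^2$ and $1/2$, and we have not determined it.
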